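\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\z}{\bm{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathrm{NN}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\title{Microreversible GFINNs: Time-Uniform Error Bounds\\
for Stochastic GENERIC Systems without a Mixing Rate}
\author{Claude}
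\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long a learned stochastic GENERIC model stays accurate. Suppose that the true and the learned model are microreversible: they share a time-reversal symmetry, and their reversible flows preserve volume. Suppose also that friction directly damps the observables that are odd under time reversal, and that the model error is at most $\eps$, uniformly and relative to the friction. We prove that, once the energy shells are identified, the two laws differ by at most $C\eps(1+\cH)$ in total variation at every time. Here $\cH$ is the entropy of the initial law relative to equilibrium. The constant $C$ is absolute, so it does not depend on the dimension, the barrier heights or the mixing time. Errors not dominated by the friction are treated by adding a small friction, provided the time integral of the Fisher information is finite. We also give networks that are microreversible by construction. For Langevin systems with $n$ degrees of freedom, whose coefficients are trigonometric polynomials of fixed degree obeying polynomial bounds, polynomially many short trajectories then suffice for prediction at all times. If volume preservation is dropped, while all the constraints of GENERIC formalism informed neural networks (GFINNs) are kept, an observation time of order $4^n$ can be necessary.
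\end{abstract}

\section{Introduction}

A dynamical model is usually fitted to short trajectories and then run for much longer. Physical structure is built into it in the hope that it will survive this extrapolation and need fewer data.

For dissipative systems, a standard choice of structure is the GENERIC formalism \cite{GO,Ott}. Zhang, Shin and Karniadakis \cite{ZSK} introduced GFINNs, which satisfy its symmetry and degeneracy conditions exactly, and proved approximation theorems for their components. Their experiments on the Langevin equation support both hopes when part of the physics is known. The same experiments show that models with similar training losses can predict very differently. Approximation of the components does not settle the matter, because it does not say how the error accumulates.

We identify a structure that prevents accumulation. It is \emph{microreversibility}, the classical principle of detailed balance in the presence of momenta \cite{GH,Ott}. It consists of a time-reversal symmetry and of volume preservation by the reversible flow. GFINNs impose neither. We prove the following.
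\begin{enumerate}
\item Let both models be microreversible, let friction directly damp odd observables, and let the error be uniformly at most $\eps$ relative to the friction. Then the laws of the states, and the distribution functions of exit times from symmetric regions, agree within $C\eps(1+\cH)$ for all time (Theorem~\ref{thm:main}). Here $C$ is absolute and $\cH$ is the initial relative entropy. No ergodicity, convexity or bracket condition is assumed. Underdamped Langevin dynamics with a learned potential and a learned friction matrix is included.
\item Uniform errors of size $\delta$ in arbitrary directions give a time-uniform error $O(\delta^{1/3})$, if the learned microreversible model includes a small extra friction (Theorem~\ref{thm:general}). The main additional hypothesis is a finite time integral of the Fisher information. For Langevin dynamics with unit friction, we bound this integral using only the Hessian of the potential and the initial law.
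\item A modification of GFINNs is microreversible for all parameter values. In dimension at least four, and away from critical points of the energy, it approximates every microreversible system whose Poisson matrix is divergence free and whose entropy is a global coordinate (Theorem~\ref{thm:net}).
\item Langevin systems with $n$ degrees of freedom and trigonometric coefficients of fixed degree, obeying polynomial bounds, can be predicted for all time from polynomially many data (Theorem~\ref{thm:upper}). Adding to this class one model that satisfies the GFINN constraints and time reversal, but does not preserve volume, raises the necessary observation time to at least a constant times $4^n$ (Theorem~\ref{thm:lower}).
\end{enumerate}
All results on prediction concern systems with fluctuations, a finite equilibrium measure and a known time reversal. Laws are compared after the true and learned energy shells have been identified.

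Two kinds of general error bound were available. Gr\"onwall estimates, such as the one of Gruber et al.\ \cite{Gruber} for deterministic GENERIC networks, grow exponentially in time. Perturbation bounds for ergodic processes \cite{RS}, applied to learned diffusions by Zhang, Harlim and Li \cite{ZHL}, are uniform in time but proportional to the mixing time. That time can be exponential in the dimension and in the barrier heights. The constant in Theorem~\ref{thm:main} has neither dependence.

Two special cases are within reach of earlier work. If only the friction is changed and the noise is nondegenerate, the entropy estimate of Bogachev, R\"ockner and Shaposhnikov \cite{BRS} gives a time-uniform bound of order $\eps\sqrt{\cH}$; see \cite{PAE} for related bounds on stationary response. If there is no reversible part, a time-uniform $L^2$ bound follows from Kato's perturbation theory of forms \cite{Kato}. Theorem~\ref{thm:main} allows inertia, degenerate noise and a change of equilibrium together, and it depends on the initial law only through its entropy. On the negative side, failures of non-conservative force models are documented in \cite{Bigi}, and very large sensitivities of nonequilibrium kinetic schemes in \cite{OH}. Conservative models can also fail when they contain a deep spurious well \cite{AY}, which our uniform error hypothesis excludes.

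Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} proves the error bounds and presents the networks. Section~\ref{sec:examples} treats the Langevin equation and the lower bound, and the appendix describes the estimator.

\section{Problem Setup}\label{sec:setup}

\subsection{The GENERIC formalism under fluctuations}

The state $\z$ lies in $\R^d$, with some coordinates possibly periodic. All coefficients are smooth. As in \cite{ZSK}, we consider
\begin{equation}\label{eq:generic}
\begin{gathered}
d\z=(L\nabla E+M\nabla S+k_B\dv M)\,dt+\sigma\,dW_t,\qquad \sigma\sigma^\top=2k_BM,\\
L=-L^\top,\qquad M=M^\top\ge0,\qquad L\nabla S=M\nabla E=0,
\end{gathered}
\end{equation}
with $k_B>0$. The Jacobi identity is neither assumed nor used.

Put $X=L\nabla E$ and $D=k_BM$, and write $Xf=X\cdot\nabla f$. The generator is
$Xf+e^{-S/k_B}\dv(e^{S/k_B}D\nabla f)$.
Both $X$ and the range of $D$ are tangent to the level sets of $E$, so energy is conserved. Fix an \emph{energy shell} $\Sigma$, that is, a union of components of a level set of $E$ on which $\nabla E\ne0$. We assume that $e^{S/k_B}|\nabla E|^{-1}$ times the surface measure of $\Sigma$ is finite, and normalize it to a probability measure $\mu$. By the coarea formula, the generator on $\Sigma$ is
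\begin{equation}\label{eq:gen}
Af=Xf+\dv_\mu(D\nabla f),
\end{equation}
where $\dv_\mu$ is the divergence with respect to $\mu$. Thus the dynamics on the shell is determined by the \emph{triple} $(\mu,X,D)$. A diffusion that explodes is killed at its explosion time.

\subsection{Microreversibility}

Let $R$ be a diagonal matrix with entries $\pm1$, and let $R\Sigma=\Sigma$. In mechanics, $R$ reverses the momenta. A function is \emph{even} if $f\circ R=f$ and \emph{odd} if $f\circ R=-f$. We write $f=f_e+f_o$ for the corresponding decomposition.

\begin{definition}\label{def:micro}
The system \eqref{eq:generic} is microreversible if
\begin{enumerate}
\item[(i)] $E$ and $S$ are even, $L(R\z)=-RL(\z)R$, and $M(R\z)=RM(\z)R$;
\item[(ii)] $\dv(L\nabla E)=0$.
\end{enumerate}
\end{definition}

Since $XS=0$, these conditions imply that
\begin{equation}\label{eq:micro}
R\text{ preserves $\mu$ and $D$},\qquad R\text{ sends $X$ to $-X$},\qquad \dv_\mu X=0.
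\end{equation}
We call a triple satisfying \eqref{eq:micro} microreversible. The error bounds use no other part of the GENERIC structure.

\subsection{Evaluation metric}

A learned model conserves its own energy and so lives on its own shell $\Sigma'$. We identify the shells by a diffeomorphism $\Phi:\Sigma\to\Sigma'$ that commutes with $R$. For the Langevin equation this simply means comparing positions and momenta. Let $(\mu',X',D')$ be the learned triple pulled back to $\Sigma$, and write
\[
\mu'\propto e^{\varphi}\mu .
\]
Both processes start from a probability law $\nu$ on $\Sigma$. Their path laws are $\Pb_\nu$ and $\Pb'_\nu$, and their laws at time $t$ are $\nu_t$ and $\nu_t'$. We use
\[
\TV(\nu_t,\nu_t')=\sup_B|\nu_t(B)-\nu'_t(B)|,\qquad
\cH(\nu)=\int\log\frac{d\nu}{d\mu}\,d\nu ,
\]
with $\cH(\nu)=\infty$ if $\nu$ has no density. For a real or complex covector $\xi$, put $|\xi|_D^2=\bar\xi\cdot D\xi$. The letter $C$ denotes absolute constants, which may change from line to line.

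\section{Microreversible GFINNs and Their Prediction Error}\label{sec:main}

We distinguish two situations.
\begin{itemize}
\item Case 1: the errors in $X$ and $D$ lie along the directions of the noise.
\item Case 2: the errors are arbitrary.
\end{itemize}
The second is reduced to the first. We then construct the networks.

\subsection{Case 1: the errors are dominated by the friction}

\begin{assumption}\label{as:odd}
There is $\gamma>0$ such that $\gamma\int f^2d\mu\le\int|\nabla f|_D^2\,d\mu$ for every odd $f\in C_c^\infty(\Sigma)$.
\end{assumption}

\begin{assumption}\label{as:err}
There is $\eps>0$ such that, at every point of $\Sigma$ and for every covector $\xi$,
\[
|\varphi|\le\eps,\quad |\nabla\varphi|_D\le\eps\sqrt\gamma,\quad
|\xi\cdot(X'-X)|\le\eps\sqrt\gamma\,|\xi|_D,\quad -\eps D\le D'-D\le\eps D .
\]
\end{assumption}

Assumption~\ref{as:odd} says nothing about even functions, such as functions of position. It therefore allows arbitrarily slow mixing, or none. For the Langevin equation, $\gamma$ is the friction coefficient, whatever the potential.

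For an open set $U\subset\Sigma$, let $\tau_U$ be the limit of the exit times from an exhaustion of $U$ by compact sets.

\begin{theorem}\label{thm:main}
Let $(\mu,X,D)$ and $(\mu',X',D')$ be microreversible for the same $R$, and let Assumptions~\ref{as:odd} and~\ref{as:err} hold. For every initial law $\nu$, every $R$-invariant open set $U$, every Borel set $B$ and every $t\ge0$,
\[
\big|\Pb_\nu(\z_t\in B,\ t<\tau_U)-\Pb'_\nu(\z_t\in B,\ t<\tau_U)\big|\le C\eps\,(1+\cH(\nu)),
\]
where $C$ is an absolute constant. In particular,
\[
\sup_{t\ge0}\TV(\nu_t,\nu_t')\le C\eps\,(1+\cH(\nu)).
\]
\end{theorem}

Taking $B=U$ compares the distribution functions of the exit time from a metastable region, however long that time is.

The proof joins the two models by a complex line of generators. On a disc of radius of order $1/\eps$, their semigroups are bounded in $L^2$ uniformly in time. On its real diameter they are sub-Markovian. Complex analysis turns these two facts into the estimate.

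In Lemmas~\ref{lem:infsup}--\ref{lem:bounded} we assume that $\gamma=1$, that $\eps\le1$, and that $D$ is positive definite on the cotangent spaces of $\Sigma$. We fix an $R$-invariant, relatively compact open set $O\subset\Sigma$ with smooth, possibly empty, boundary. No constant will depend on $O$ or on the ellipticity of $D$. Functions are complex, integrals are over $O$ against $\mu$, and $\|\cdot\|$ is the $L^2$ norm. For $u,v\in H_0^1(O)$ and $\re\lambda>0$, put
\begin{gather*}
\cE(u)=\int|\nabla u|_D^2,\qquad \kappa=\min(|\lambda|,1),\qquad \|u\|_\lambda^2=\kappa\|u\|^2+\cE(u),\\
\fb_\lambda(u,v)=\int\big(\lambda uv+\nabla u\cdot D\nabla v-(Xu)v\big).
\end{gather*}
The form $\fb_\lambda$ is bilinear. By \eqref{eq:micro}, $X$ is antisymmetric and exchanges even and odd functions. Moreover,
\begin{equation}\label{eq:odd}
\cE(u)=\cE(u_e)+\cE(u_o),\qquad \|u_o\|^2\le\cE(u_o).
\end{equation}

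The first lemma uses the indefinite pairing defined by $R$. This pairing was used for Kramers--Fokker--Planck operators in \cite{HHS}, and reversal symmetry also enters the resolvent estimates of \cite{BFLS}.

\begin{lemma}\label{lem:infsup}
For $u\in H^1_0(O)$ and $\re\lambda>0$,
\[
\|u\|_\lambda\le4\sup_{v\ne0}\frac{|\fb_\lambda(u,v)|}{\|v\|_\lambda}.
\]
\end{lemma}

\begin{proof}
Write $\lambda=a+i\omega$. Antisymmetry gives $\re\fb_\lambda(u,\bar u)=a\|u\|^2+\cE(u)$. Parity gives
\[
\fb_\lambda(u,\bar u\circ R)=\lambda\big(\|u_e\|^2-\|u_o\|^2\big)+\cE(u_e)-\cE(u_o)+2\re\int(Xu_e)\bar u_o .
\]
The imaginary part of this number is $\omega(\|u\|^2-2\|u_o\|^2)$. By \eqref{eq:odd},
\[
\min(|\omega|,1)\|u\|^2\le|\fb_\lambda(u,\bar u\circ R)|+2\cE(u).
\]
Since $\kappa\le a+\min(|\omega|,1)$, we get
$\|u\|_\lambda^2\le3|\fb_\lambda(u,\bar u)|+|\fb_\lambda(u,\bar u\circ R)|$.
Both test functions have the same $\|\cdot\|_\lambda$ norm as $u$.
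\end{proof}

Let $\eta_0\le1/12$ be a small absolute constant, fixed in the next two proofs. For $\zeta\in\mathbb C$ with $\eta:=|\zeta|\eps<\eta_0$, define
\begin{gather*}
w_\zeta=1+\zeta(e^\varphi-1),\qquad
X_\zeta=X+\frac{\zeta e^\varphi}{w_\zeta}(X'-X),\qquad
D_\zeta=D+\frac{\zeta e^\varphi}{w_\zeta}(D'-D),\\
A_\zeta u=X_\zeta u+w_\zeta^{-1}\dv_\mu(w_\zeta D_\zeta\nabla u).
\end{gather*}
Then $A_0$ and $A_1$ are the true and the learned generator. The function $w_\zeta$ is even, and $X_\zeta,D_\zeta$ have the parities of $X,D$. Since $w_\zeta X_\zeta=(1-\zeta)X+\zeta e^\varphi X'$,
\begin{equation}\label{eq:div}
\dv_\mu(w_\zeta X_\zeta)=0.
\end{equation}
Assumption~\ref{as:err} gives
\begin{equation}\label{eq:small}
\begin{gathered}
|w_\zeta-1|\le2\eta,\qquad|\nabla w_\zeta|_D\le3\eta,\qquad|\xi\cdot(X_\zeta-X)|\le6\eta|\xi|_D,\\
|\xi\cdot(D_\zeta-D)\xi'|\le6\eta|\xi|_D|\xi'|_D .
\end{gathered}
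\end{equation}
We realize $A_\zeta$ in $L^2(O,\mu)$ with Dirichlet conditions, through the form
\begin{equation}\label{eq:form}
-\int(A_\zeta u)v=\int\nabla u\cdot D_\zeta\nabla v-\int\big(X_\zeta u+w_\zeta^{-1}\nabla w_\zeta\cdot D_\zeta\nabla u\big)v .
\end{equation}
With $v$ conjugated, this is a closed sectorial form on the fixed domain $H_0^1(O)$, and it is holomorphic in $\zeta$. Hence $A_\zeta$ has compact resolvent and generates an analytic semigroup, and $e^{tA_\zeta}$ is holomorphic in $\zeta$ \cite[Chapters VII and IX]{Kato}.

\begin{lemma}\label{lem:res}
If $\eta_0$ is small enough, then $\|(\lambda-A_\zeta)^{-1}\|\le C/\min(|\lambda|,1)$ for $\re\lambda>0$.
\end{lemma}

\begin{proof}
Let $f=(\lambda-A_\zeta)u$. Since the resolvent is compact, it suffices to prove $\kappa\|u\|\le C\|f\|$. By \eqref{eq:small} and \eqref{eq:form},
\begin{equation}\label{eq:crude}
\Big|\int fv-\fb_\lambda(u,v)\Big|\le C\eta\,\cE(u)^{1/2}\big(\cE(v)^{1/2}+\|v\|\big).
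\end{equation}
If $|\lambda|\ge1$, the right side is at most $C\eta\|u\|_\lambda\|v\|_\lambda$. Lemma~\ref{lem:infsup} gives $\|u\|_\lambda\le4\|f\|+C\eta\|u\|_\lambda$, which proves the claim for small $\eta_0$.

If $|\lambda|<1$, the term $\|v\|$ in \eqref{eq:crude} is too large. We remove it by rescaling the odd part alone. Write $w=w_\zeta$ and set
\[
\tilde u=u_e+wu_o,\qquad\tilde v=v_e+wv_o .
\]
This substitution is a bijection of $H_0^1(O)$ and changes $L^2$ norms by a factor of at most two. Testing the equation with $wv$ gives
\begin{equation}\label{eq:weighted}
\int wfv=\lambda\int wuv+\int w\,\nabla u\cdot D_\zeta\nabla v-\int w(X_\zeta u)v .
\end{equation}
We compare the three terms with those of $\fb_\lambda(\tilde u,\tilde v)$.

By parity, $\int wuv=\int(w\tilde u_e\tilde v_e+w^{-1}\tilde u_o\tilde v_o)$. The first terms therefore differ by at most $C\eta\kappa\|\tilde u\|\|\tilde v\|$.

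The second term also splits into an even and an odd contribution. We have $\nabla u_o=w^{-1}\nabla\tilde u_o-w^{-2}\tilde u_o\nabla w$, and likewise for $v_o$. By \eqref{eq:small} and \eqref{eq:odd}, the second terms differ by at most $C\eta\,\cE(\tilde u)^{1/2}\cE(\tilde v)^{1/2}$.

In the third term, \eqref{eq:div} lets us move every derivative onto an even function:
\[
\int w(X_\zeta u)v=\int w(X_\zeta u_e)v_o+\int w(X_\zeta u_o)v_e
=\int(X_\zeta\tilde u_e)\tilde v_o-\int(X_\zeta\tilde v_e)\tilde u_o .
\]
The weight has disappeared. In the same way,
$\int(X\tilde u)\tilde v=\int(X\tilde u_e)\tilde v_o-\int(X\tilde v_e)\tilde u_o$.
The third terms thus differ by at most
\[
6\eta\big(\cE(\tilde u_e)^{1/2}\|\tilde v_o\|+\cE(\tilde v_e)^{1/2}\|\tilde u_o\|\big)
\le12\eta\,\cE(\tilde u)^{1/2}\cE(\tilde v)^{1/2}.
\]

Consequently \eqref{eq:weighted} implies
$|\fb_\lambda(\tilde u,\tilde v)|\le C(\kappa^{-1/2}\|f\|+\eta\|\tilde u\|_\lambda)\|\tilde v\|_\lambda$
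for all $\tilde v$. For small $\eta_0$, Lemma~\ref{lem:infsup} gives $\|\tilde u\|_\lambda\le C\kappa^{-1/2}\|f\|$, and the claim follows.
\end{proof}

The next proof uses the Plancherel argument of Gomilko \cite{Gom} and of Shi and Feng \cite{SF}.

\begin{lemma}\label{lem:bounded}
If $\eta_0$ is small enough, then $\|e^{tA_\zeta}\|\le C$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Taking $v=\bar u$ in \eqref{eq:crude} gives $\re\int(A_\zeta u)\bar u\le\frac12\|u\|^2$ for small $\eta_0$. Hence $\|e^{sA_\zeta}\|\le e^{s/2}$, and we may assume $t\ge1$.

Put $a=1/t$ and $\cR(\lambda)=(\lambda-A_\zeta)^{-1}$. For $|\omega|\le1$, Lemma~\ref{lem:res} gives $\|\cR(a+i\omega)\|^2\le C/(a^2+\omega^2)$. For $|\omega|\ge1$, it gives
\[
\|\cR(a+i\omega)f\|=\big\|\big(I+(1-a)\cR(a+i\omega)\big)\cR(1+i\omega)f\big\|\le C\|\cR(1+i\omega)f\|.
\]
By Plancherel's theorem, $\int_\R\|\cR(1+i\omega)f\|^2d\omega\le2\pi\|f\|^2$. Altogether,
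$\int_\R\|\cR(a+i\omega)f\|^2d\omega\le Ct\|f\|^2$.

The growth bound of an analytic semigroup equals its spectral bound, which here is at most zero. So Plancherel's theorem also applies on the line $\re\lambda=a$, and
\[
\int_0^t\|e^{sA_\zeta}f\|^2ds\le e^2\int_0^\infty e^{-2as}\|e^{sA_\zeta}f\|^2ds\le Ct\|f\|^2 .
\]
The same argument applies to $A_\zeta^*$. In terms of the Hermitian inner product,
\[
t\,|\langle e^{tA_\zeta}f,g\rangle|=\Big|\int_0^t\langle e^{sA_\zeta}f,e^{(t-s)A_\zeta^*}g\rangle\,ds\Big|\le Ct\|f\|\|g\|.\qedhere
\]
\end{proof}

An $L^2$ bound alone would cost the $L^2$ norm of the initial density, which is typically exponential in the dimension. The last lemma replaces this norm by its logarithm. Its use here is in the spirit of Stein's interpolation for Markov semigroups \cite{Stein} and of Yano's extrapolation \cite{Yano}.

\begin{lemma}\label{lem:two}
Let $F$ be holomorphic in the unit disc, with $|F|\le e^K$ for some $K\ge1$, and let $|F|\le1$ on $(-1,1)$. Then $|F'|\le9K$ on $[-\frac12,\frac12]$.
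\end{lemma}

\begin{proof}
In either half disc, the harmonic measure of the semicircle at $s$ is
$\frac2\pi\arctan\frac{2|\im s|}{1-|s|^2}$.
This is at most $3|\im s|$ for $|s|\le\frac34$. Since $\log|F|$ is subharmonic, $|F(s)|\le e^{3K|\im s|}$ there. Cauchy's estimate on a circle of radius $1/(4K)$ gives $|F'|\le4e^{3/4}K\le9K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing $X,D,X',D'$ by $\gamma$ rescales time and reduces the problem to $\gamma=1$. We may assume $\eps\le\eta_0/4$ and $\cH(\nu)<\infty$, since otherwise the bound is trivial. Let $g=d\nu/d\mu$. Fix $f\in C_c(U)$ with $0\le f\le1$, and a set $O$ as above with $\bar O\subset U$.

\emph{Step 1: $D$ is positive definite and $g$ is bounded.} Put $r=\eta_0/\eps$ and
\[
F(s)=\int_O(e^{tA_{rs}}f)\,g\,d\mu,\qquad|s|<1.
\]
Lemma~\ref{lem:bounded} gives $|F|\le C\|g\|_\infty$. For real $s$, the operator $A_{rs}$ is real and elliptic and has no term of order zero. It generates a diffusion killed on $\partial O$, so $|F(s)|\le1$. Since $r\ge2$, Lemma~\ref{lem:two} bounds $|F(1/r)-F(0)|$. That is,
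\begin{equation}\label{eq:step1}
\big|\Ex_\nu[f(\z_t);t<\tau_O]-\Ex'_\nu[f(\z_t);t<\tau_O]\big|\le C\eps\,(1+\log\|g\|_\infty).
\end{equation}

\emph{Step 2: general $g$.} Let $B_0=\{g\le1\}$, let $B_k=\{e^{k-1}<g\le e^k\}$ for $k\ge1$, and let $m_k=\nu(B_k)$. If $m_k>0$, the law $\nu(\cdot\,|B_k)$ has density at most $e^k/m_k$. By linearity, the left side of \eqref{eq:step1} is at most
\[
C\eps\sum_km_k\big(1+k+\log(1/m_k)\big).
\]
We have $\sum km_k\le1+\int g\log_+g\,d\mu\le2+\cH(\nu)$. Jensen's inequality gives $\sum m_k\log(e^{-k}/m_k)\le\log\sum e^{-k}\le1$. Hence \eqref{eq:step1} holds with $\cH(\nu)$ in place of $\log\|g\|_\infty$.

\emph{Step 3: general $D$.} Let $\Pi$ be the orthogonal projection onto the tangent spaces of $\Sigma$. Replace $D,D'$ by $D+\alpha\Pi$ and $D'+\alpha\Pi$. The triples remain microreversible, and Assumption~\ref{as:odd} persists. For small $\alpha>0$, Assumption~\ref{as:err} holds on $\bar O$ with $2\eps$. Steps 1 and 2 use it only there, so they apply.

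Let $\alpha\to0$. The modification adds a drift of order $\alpha$ and an independent noise of order $\sqrt\alpha$. A smooth positive semi-definite matrix has a locally Lipschitz square root \cite[Section 5.2]{SV}. Thus, after the coefficients are cut off outside a neighborhood of $\bar O$, the modified paths converge in probability to the original ones, uniformly on $[0,t]$. The event $\{\z_{[0,t]}\subset O\}$ is open in path space, and $\{\z_{[0,t]}\subset\bar O\}$ is closed. Therefore
\begin{align*}
\Ex_\nu[f(\z_t);\z_{[0,t]}\subset O]
&\le\Ex'_\nu[f(\z_t);\z_{[0,t]}\subset\bar O]+C\eps(1+\cH(\nu))\\
&\le\Ex'_\nu[f(\z_t);t<\tau_U]+C\eps(1+\cH(\nu)).
\end{align*}
The same holds with the two processes exchanged. Let $O$ increase to $U$ through regular sublevel sets of an even exhaustion function. Regularity of finite Borel measures then allows $f$ to be replaced by the indicator of $B$.
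\end{proof}

Some dependence on $\cH$ is necessary. Take $R=I$ and $A=\partial_x^2-x\partial_x$, with learned generator $(1+\eps)A$ and $\nu=N(m,1)$. At time one the two laws are Gaussians of unit variance whose means differ by about $\eps m/e$, while $\cH(\nu)=m^2/2$. We do not know whether $\cH$ can always be replaced by $\sqrt\cH$.

\subsection{Case 2: the errors are arbitrary}

When $M$ is degenerate on the shell and all four components are learned, the errors need not lie along the noise. Assumption~\ref{as:odd} may fail as well. Both difficulties are removed by fitting the model to $D+\alpha G$ in place of $D$. Here $0<\alpha\le1$, and $G$ is a smooth, $R$-invariant, positive definite form on the cotangent spaces of $\Sigma$.

\begin{assumption}\label{as:fisher}
\begin{enumerate}
\item[(i)] $D\le G$, and $\int f^2d\mu\le\int|\nabla f|_G^2\,d\mu$ for every odd $f\in C_c^\infty(\Sigma)$.
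\item[(ii)] The diffusions with triples $(\mu,X,D+\alpha G)$, $0\le\alpha\le1$, do not explode.
\item[(iii)] The density $g_t=d\nu_t/d\mu$ is positive and smooth on $[0,\infty)\times\Sigma$, and
\[
\cI:=\int_0^\infty I(g_t)\,dt<\infty,\qquad I(g):=\int\frac{|\nabla g|_G^2}{g}\,d\mu .
\]
\end{enumerate}
\end{assumption}

On a compact connected shell, (i) and (ii) hold when $G$ is a large multiple of $\Pi$. Proposition~\ref{prop:fisher} bounds $\cI$ for the Langevin equation with unit friction, without reference to a mixing rate.

\begin{theorem}\label{thm:general}
Let both triples be microreversible for the same $R$, and let Assumption~\ref{as:fisher} hold. Suppose that, for some $\delta>0$ and everywhere on $\Sigma$,
\[
|\varphi|\le\delta,\quad|\nabla\varphi|_G\le\delta,\quad|\xi\cdot(X'-X)|\le\delta|\xi|_G,\quad-\delta G\le D'-D-\alpha G\le\delta G .
\]
Then
\[
\sup_{t\ge0}\TV(\nu_t,\nu'_t)\le C\,\frac\delta\alpha\,(1+\cH(\nu))+\sqrt{\alpha\cI/8}.
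\]
For $\delta\le1$ and $\alpha=\delta^{2/3}$, this is at most $C\delta^{1/3}(1+\cH(\nu)+\sqrt\cI)$.
\end{theorem}

\begin{proof}
Let $\Pb^\alpha_\nu$ and $\nu_t^\alpha$ refer to the triple $(\mu,X,D+\alpha G)$. This triple satisfies Assumption~\ref{as:odd} with $\gamma=\alpha$. Since $\alpha G\le D+\alpha G\le2G$, the learned triple satisfies Assumption~\ref{as:err} relative to it with $\eps=2\delta/\alpha$. Theorem~\ref{thm:main} bounds $\TV(\nu_t^\alpha,\nu'_t)$ by the first term.

For the second term we use the entropy argument of \cite{BRS} in pathwise form. Put $b_t=\alpha G\nabla\log g_t$. The true Fokker--Planck equation can be rewritten as
\[
\partial_tg=-Xg+\dv_\mu\big((D+\alpha G)\nabla g\big)-\dv_\mu(gb_t).
\]
This is the forward equation of the $\alpha$-diffusion with the extra drift $b_t$. Start that process from $\nu$ and kill it on leaving a smooth, relatively compact open set $O$. By the parabolic maximum principle, its density is at most $g_t$.

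By Girsanov's theorem, the entropy of its path law up to time $t\wedge\tau_O$, relative to $\Pb_\nu^\alpha$, is therefore at most
\[
\frac14\int_0^t\!\!\int b_s\cdot(D+\alpha G)^{-1}b_s\;g_s\,d\mu\,ds\le\frac{\alpha\cI}4 .
\]
Pinsker's inequality gives $\Pb^\alpha_\nu(\z_t\in B,\ t<\tau_O)\le\nu_t(B)+\sqrt{\alpha\cI/8}$. Let $O$ increase to $\Sigma$, and apply the result to $B$ and to its complement. This gives $\TV(\nu_t,\nu_t^\alpha)\le\sqrt{\alpha\cI/8}$.
\end{proof}

\subsection{The networks}

We now impose Definition~\ref{def:micro} by construction. All networks use the $\tanh$ activation. Such networks approximate any smooth function, together with any fixed number of its derivatives, uniformly on compact sets \cite{Li}.

Let $E_\NN$ and $S_\NN$ be the even parts of two scalar networks. Let $\Psi=(\Psi^{ijkl})$ be a network with values in totally skew-symmetric tensors, and let $T_M$ be a matrix-valued network. Let $Q$ be the matrix with rows $((e_ie_j^\top-e_je_i^\top)\nabla E_\NN)^\top$, $i<j$. Define
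\begin{equation}\label{eq:net}
\begin{aligned}
\hat L^{ij}&=\sum_{k,l}\partial_l\Psi^{ijkl}\,\partial_kS_\NN,&\qquad
L_\NN(\z)&=\tfrac12\big(\hat L(\z)-R\hat L(R\z)R\big),\\
\hat M&=Q^\top T_M^\top T_MQ,&
M_\NN(\z)&=\tfrac12\big(\hat M(\z)+R\hat M(R\z)R\big).
\end{aligned}
\end{equation}
The module $\hat M$ is taken from \cite{ZSK}. The module $\hat L$ is that of Lee, Trask and Stinis \cite{LTS}, with their constant three-tensor replaced by a divergence-free one.

\begin{theorem}\label{thm:net}
\begin{enumerate}
\item[(i)] For all parameter values, \eqref{eq:net} defines a microreversible system of the form \eqref{eq:generic}.
\item[(ii)] Let $(L,M,E,S)$ be microreversible on $\R^d$, $d\ge4$. Suppose that $\dv L=0$ and that $\z\mapsto(z_1,\dots,z_{d-1},S(\z))$ is a diffeomorphism of $\R^d$. Let $\Omega$ be an $R$-invariant compact set on which $\nabla E\ne0$. Then the networks \eqref{eq:net} approximate $E,S$ in $C^2(\Omega)$ and $L,M$ in $C^0(\Omega)$, simultaneously and to any accuracy.
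\end{enumerate}
\end{theorem}

\begin{proof}
(i) Skew-symmetry of $\Psi$ gives $\hat L\nabla S_\NN=0$ and $\sum_i\partial_i\hat L^{ij}=0$. Also $Q\nabla E_\NN=0$. These identities survive the averaging over $R$, which produces the required parities. A skew-symmetric matrix with $\dv L_\NN=0$ satisfies $\dv(L_\NN\nabla E_\NN)=0$.

(ii) Let $\omega$ be the $(d-2)$-form obtained by contracting $L$ with the volume form. The conditions $\dv L=0$ and $L\nabla S=0$ mean that $d\omega=0$ and $dS\wedge\omega=0$. In the coordinates $(z_1,\dots,z_{d-1},S)$ we thus have $\omega=dS\wedge\omega_S$, where $\omega_S$ is a family of closed forms of degree $d-3\ge1$ on $\R^{d-1}$. The Poincar\'e lemma with a parameter gives $\omega=dS\wedge d\psi$ for a smooth $(d-4)$-form $\psi$. Dualizing, $L^{ij}=\sum\partial_l\Psi^{ijkl}\partial_kS$ for a smooth, totally skew-symmetric $\Psi$.

If $Q$ is built from $E$, then $Q^\top Q=|\nabla E|^2I-\nabla E\nabla E^\top$. The continuous matrix $T_M=M^{1/2}Q^\top/|\nabla E|^2$ therefore satisfies $T_MQ=M^{1/2}$ on $\Omega$. Now approximate $E,S$ in $C^2$, $\Psi$ in $C^1$, and $T_M$ in $C^0$. Averaging over $R$ does not increase the errors, because the target has the required parities.
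\end{proof}

\begin{corollary}
Let the system be as in Theorem~\ref{thm:net}(ii). Let $\Sigma$ be compact, and let Assumption~\ref{as:fisher} hold with $G$ a constant multiple of $\Pi$. For every $\eps>0$ there are a network \eqref{eq:net} and an identification $\Phi$ such that $\sup_\Sigma|\Phi(\z)-\z|<\eps$ and $\sup_{t\ge0}\TV(\nu_t,\nu_t')<\eps$.
\end{corollary}

\begin{proof}
Choose $\alpha$ with $\sqrt{\alpha\cI/8}<\eps/2$. Extend $\Pi$ near $\Sigma$ as $I-\nabla E\nabla E^\top/|\nabla E|^2$. The proof of Theorem~\ref{thm:net}(ii) uses $M$ only on $\Omega$, so it applies to $M+\alpha G/k_B$ on a compact neighborhood of $\Sigma$. By the implicit function theorem, the nearby shell of $E_\NN$ is a normal graph over $\Sigma$. The graph map $\Phi$ commutes with $R$ and tends to the inclusion in $C^2$ as the network errors tend to zero. Hence $\delta\to0$ in Theorem~\ref{thm:general}.
\end{proof}

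\section{Examples}\label{sec:examples}

\subsection{Langevin equation}

We extend the stochastic example of \cite{ZSK} to $n$ interacting degrees of freedom. The state is $\z=(q,p,S_e)$, with $q\in(\R/2\pi\mathbb Z)^n$, $p\in\R^n$, and $S_e$ the entropy of the bath. With $k_B=1$, put
\[
E=\tfrac12|p|^2+V(q)+S_e,\quad S=S_e,\quad
L=\begin{pmatrix}0&I&0\\-I&0&0\\0&0&0\end{pmatrix},\quad
M=\begin{pmatrix}0&0&0\\0&\Gamma&-\Gamma p\\0&-p^\top\Gamma&p^\top\Gamma p\end{pmatrix},
\]
where $\Gamma=\Gamma(q)$ is positive definite. The system is microreversible for $R(q,p,S_e)=(q,-p,S_e)$. Every shell is a graph over $(q,p)$, and this defines $\Phi$. On the shell, $\mu\propto e^{-|p|^2/2-V}dq\,dp$ and
\begin{equation}\label{eq:langevin}
dq=p\,dt,\qquad dp=-\nabla V\,dt-\Gamma p\,dt+\sqrt{2\Gamma}\,dW .
\end{equation}

\begin{proposition}\label{prop:langevin}
Let $\Gamma\ge\gamma I$. Let the learned model be \eqref{eq:langevin} with $V'$ and $\Gamma'$ satisfying, for some constant $c$,
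\[
|V'-V-c|\le\eps,\qquad|\nabla V'-\nabla V|\le\eps\gamma,\qquad-\eps\Gamma\le\Gamma'-\Gamma\le\eps\Gamma .
\]
Then the conclusions of Theorem~\ref{thm:main} hold. The same is true for $q\in\R^n$ and any smooth $V$ with $e^{-V}$ integrable.
\end{proposition}

\begin{proof}
For fixed $q$, an odd function has mean zero in $p$. The Gaussian Poincar\'e inequality thus gives Assumption~\ref{as:odd}. The function $\varphi=V-V'+c$ does not depend on $p$, so $|\nabla\varphi|_D=0$. Finally, $|\xi\cdot(X'-X)|\le\eps\gamma|\xi_p|\le\eps\sqrt\gamma\,|\xi|_D$.
\end{proof}

For a learned model that is not of the form \eqref{eq:langevin}, Theorem~\ref{thm:general} applies through the following bound.

\begin{proposition}\label{prop:fisher}
Let $q$ be periodic, let $\Gamma=I$ and $\|\nabla^2V\|\le\Lambda$, and let $G$ be the identity in the coordinates $(q,p)$. Let $g_0=d\nu/d\mu$ be positive and bounded, with bounded derivatives of all orders, and let $I(g_0)<\infty$. Then Assumption~\ref{as:fisher} holds, and
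\[
\cI\le4I(g_0)+C(\Lambda+2)^2\,\cH(\nu).
\]
\end{proposition}

\begin{proof}
Part (i) of the assumption was just proved, and (ii) holds because the coefficients are Lipschitz. Let $P_t$ be the Markov semigroup. By microreversibility, $g_t\circ R=P_t(g_0\circ R)$. Since $R$ preserves entropy and Fisher information, we may work with $g_t=P_tg_0$. This function is positive. It is smooth because the noise is additive and all derivatives of the drift are bounded.

Put $\tau=1/(\Lambda+2)$. The Jacobian of the stochastic flow has norm at most $e^{t/\tau}$. The Cauchy--Schwarz inequality and the invariance of $\mu$ give $I(g_t)\le e^{2t/\tau}I(g_0)$. Hence $\int_0^\tau I(g_t)\,dt\le4I(g_0)$.

For later times we use the Bismut formula of Guillin and Wang \cite{GW}. Given a unit vector $\xi=(\xi_q,\xi_p)$, let $x(s)$ be the cubic with $x(0)=\xi_q$, $\dot x(0)=\xi_p$ and $x(\tau)=\dot x(\tau)=0$. Put $h_s=(\ddot x+\dot x+\nabla^2V(q_s)x)/\sqrt2$. Varying the initial state by $\xi$ and the Brownian path by $\int h\,ds$ varies the solution by $(x,\dot x)$, which vanishes at time $\tau$. Gaussian integration by parts therefore gives
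\[
\xi\cdot\nabla P_\tau g=\Ex[g(\z_\tau)Y],\qquad Y=-\int_0^\tau h_s\cdot dW_s .
\]
Since $|h_s|\le C\tau^{-2}$, we have $\Ex e^{aY}\le\exp(Ca^2\tau^{-3})$ for all real $a$. The variational inequality for entropy, optimized in $a$, yields
\[
\frac{|\nabla P_\tau g|^2}{P_\tau g}\le C\tau^{-3}\big(P_\tau(g\log g)-P_\tau g\log P_\tau g\big).
\]
Integration against $\mu$ gives $I(g_{t+\tau})\le C\tau^{-3}(\cH(g_t\mu)-\cH(g_{t+\tau}\mu))$. The entropy is nonnegative and nonincreasing. Integrating over $t\ge0$, we obtain $\int_\tau^\infty I(g_t)\,dt\le C\tau^{-2}\cH(\nu)$.
\end{proof}

We turn to the amount of data. For $\beta\ge1$, let $\mathcal C(n,r,\beta)$ be the class of systems \eqref{eq:langevin} in which $V$ and $\Gamma$ are trigonometric polynomials with frequencies $|k|_1\le r$, and
\[
|\nabla V|\le\beta,\qquad\beta^{-1}I\le\Gamma\le\beta I .
\]
The data are $N$ independent pairs $(\z_0,\z_{\Delta t})$ with $\Delta t=N^{-1/2}$. The initial position is uniform, and the initial momentum is an independent standard Gaussian.

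\begin{theorem}\label{thm:upper}
There are an estimator $(V',\Gamma')$ and a constant $C_r$, depending only on $r$, such that for every system in $\mathcal C(n,r,\beta)$,
\[
\Ex\ \sup_\nu\ \sup_{t\ge0}\ \frac{\TV(\nu_t,\nu'_t)}{1+\cH(\nu)}\le C_r(n\beta)^{C_r}N^{-1/4}.
\]
The expectation is over the data.
\end{theorem}

The proof is in Appendix~\ref{app}.

\subsection{A train of gears}

Volume preservation cannot be omitted from Theorem~\ref{thm:main} or from Theorem~\ref{thm:upper}. Consider \eqref{eq:langevin} with $\Gamma=I$ and
\[
V(q)=n^2\sum_{j=1}^{n-1}(1-\cos\theta_j),\qquad\theta_j=q_{j+1}-2q_j .
\]
This system belongs to $\mathcal C(n,3,3n^3)$. It describes $n$ wheels, each geared to turn twice as fast as the one before. Let $v$ be the unit vector proportional to $(2,4,\dots,2^n)$. Then $v\cdot\nabla V=0$ and $2^{-n}\le v_1\le2^{1-n}$. Put
\[
a=16\pi v_1\le101\cdot2^{-n},\qquad t_n=\frac1{16v_1^2}\le4^n .
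\]
The second model has the same $M$, $E$ and $S$. Its matrix $L'$ is obtained by adding $a(vp^\top-pv^\top)/(1+|p|^2)$ to the $(p,p)$ block of $L$. This adds to $dp$ the term $a\,b(p)\,dt$, where
\[
b(p)=\frac{|p|^2v-(v\cdot p)p}{1+|p|^2},\qquad|b|\le1,\qquad b\cdot p=0 .
\]
The force is a bounded version of a constant field under the Gaussian isokinetic thermostat \cite{EM}. The second model satisfies \eqref{eq:generic} and Definition~\ref{def:micro}(i). Assumptions~\ref{as:odd} and~\ref{as:err} hold with $\gamma=1$ and $\eps=a$. Only Definition~\ref{def:micro}(ii) fails.

\begin{theorem}\label{thm:lower}
Let $\nu$ be $\mu$ conditioned on $|q_1|\le1/10$, so that $\cH(\nu)=\log(10\pi)$. For all sufficiently large $n$, the following hold.
\begin{enumerate}
\item[(i)] $\TV(\nu_{t_n},\nu'_{t_n})\ge0.9$.
\item[(ii)] Suppose that a procedure observes continuous trajectories of total duration at most $T$, from initial states that it may choose adaptively. Suppose that, under each of the two models, it predicts the law at time $t_n$ from $\nu$ with error less than $0.45$ in total variation, with probability at least $3/4$. Then $T\ge10^{-4}\cdot4^n$.
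\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lift the paths to $\R^n$, and let $\Delta$ denote increments over $[0,t_n]$. We have $q_k=2^{k-1}(q_1+\sum_{j<k}2^{-j}\theta_j)$ and $\sum_kv_k2^{k-1}=1/v_1$. Hence
\[
v_1\,(v\cdot q)=q_1+\sum_jc_j\theta_j,\qquad0\le c_j\le2^{-j}.
\]
Project the momentum equation on $v$, and use $v\cdot\nabla V=0$ and $av_1t_n=\pi$. This gives
\begin{equation}\label{eq:gear}
\Delta q_1=\sqrt2\,v_1\,(v\cdot W_{t_n})-\sum_jc_j\Delta\theta_j-v_1\,(v\cdot\Delta p)+\chi\,\frac\pi{t_n}\int_0^{t_n}v\cdot b(p_s)\,ds,
\end{equation}
where $\chi=0$ for the first model and $\chi=1$ for the second. In each case $W$ is the Brownian motion driving that model. The first term is a centered Gaussian of variance $1/8$.

Let $\mathcal A$ be the event that all three of the following hold:
\begin{enumerate}
\item[(a)] every $\theta_j$ stays in $[-\frac1{10},\frac1{10}]$ modulo $2\pi$ up to time $t_n$;
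\item[(b)] $v_1|v\cdot\Delta p|\le\frac1{10}$;
\item[(c)] $\frac\pi{t_n}\int_0^{t_n}(1-v\cdot b(p_s))\,ds\le\frac1{10}$.
\end{enumerate}
We first estimate its probability for the stationary process $\Pb_\mu$. Under $\mu$, the variables $q_1,\theta_1,\dots,\theta_{n-1},p$ are independent, $q_1$ is uniform, and $\mu(|\theta_j|\ge\frac1{20})\le Cne^{-cn^2}$ for an absolute $c>0$.

If (a) fails, then some $\theta_j$ either starts in $\{|\theta_j|\ge\frac1{20}\}$ or travels a distance at least $\frac1{20}$ within that set. Its velocity $p_{j+1}-2p_j$ is independent of $q$ and has mean absolute value less than $3$. By Markov's inequality, (a) fails with probability at most $n(1+60t_n)Cne^{-cn^2}$, which tends to zero. Condition (b) fails with vanishing probability because $v_1\to0$. For (c), the integrand is nonnegative and
\[
\Ex_\mu(1-v\cdot b)=\Ex_\mu\frac{1+(v\cdot p)^2}{1+|p|^2}\le\frac1{n-2}+\frac1n .
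\]
Thus $\Pb_\nu(\mathcal A^c)\le10\pi\,\Pb_\mu(\mathcal A^c)\to0$.

By Girsanov's theorem, the likelihood ratio $d\Pb_\nu'/d\Pb_\nu$ on $[0,t_n]$ has second moment at most $e^{a^2t_n/2}=e^{8\pi^2}$. The Cauchy--Schwarz inequality gives $\Pb'_\nu(\mathcal A^c)\to0$ as well.

The Gaussian term in \eqref{eq:gear} exceeds $1$ in absolute value with probability at most $2e^{-4}$. On $\mathcal A$, and outside this exceptional event, $q_1(t_n)$ lies within $3/2<\pi/2$ of $\chi\pi$. So $\cos q_1(t_n)$ is positive for the first model and negative for the second. The distance in total variation is at least $1-4e^{-4}-o(1)$, which exceeds $0.9$ for large $n$.

(ii) By (i), the procedure yields a test between the two models with both error probabilities at most $1/4$. The laws of the data are then at distance at least $1/2$ in total variation. By Girsanov's theorem and the chain rule, their relative entropy is at most $a^2T/4$. Pinsker's inequality gives $a^2T/8\ge1/4$. Hence $T\ge2/a^2\ge10^{-4}\cdot4^n$.
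\end{proof}

The lower bound holds although $M$, $E$ and $S$ are known exactly, and although both models obey every constraint that GFINNs impose.

\appendix
\section{Construction of the estimator}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\mathsf P$ for quantities bounded by $C_r(n\beta)^{C_r}$. There are at most $(2n+1)^r$ frequencies, and each Fourier coefficient of $\nabla V$ or $\Gamma$ has norm at most $\beta$. So $\nabla V$ and $\Gamma$ are $\mathsf P$-Lipschitz.

For each observed pair, put $Y=(p_0-p_{\Delta t})/\Delta t$. For $|k|_1\le r$, let $\hat F_k$ and $\hat\Gamma_k$ be the sample means of $Ye^{-ik\cdot q_0}$ and $\frac12(Yp_0^\top+p_0Y^\top)e^{-ik\cdot q_0}$. Define the real functions
\[
V'=\sum_{k\ne0}\frac{k\cdot\hat F_k}{i|k|^2}\,e^{ik\cdot q},\qquad\Gamma'=\sum_k\hat\Gamma_k\,e^{ik\cdot q}.
\]
If $\Gamma'$ is not everywhere positive definite, replace it by $I$.

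By \eqref{eq:langevin}, $Y=\nabla V(q_0)+\Gamma(q_0)p_0+Y_1+Y_2$, where
\[
Y_1=\frac1{\Delta t}\int_0^{\Delta t}\big[\nabla V(q)+\Gamma(q)p\big]_0^s\,ds,\qquad
Y_2=-\frac1{\Delta t}\int_0^{\Delta t}\sqrt{2\Gamma(q_s)}\,dW_s .
\]
We have $\Ex[Y_2\,|\,\z_0]=0$ and $\Ex[|Y_2|^2\,|\,\z_0]\le2n\beta/\Delta t$. It\^o's formula and $\Gamma\ge0$ give
\[
\frac d{ds}\Ex|p_s|^4\le4\beta\,\Ex|p_s|^3+(4n+8)\beta\,\Ex|p_s|^2 .
\]
Thus $(1+\Ex|p_s|^4)^{1/4}$ has derivative at most $\mathsf P$, and $\Ex|p_s|^4\le\mathsf P$ for $s\le1$. It follows that $\Ex|q_s-q_0|^4\le\mathsf Ps^4$ and $\Ex|p_s-p_0|^2\le\mathsf Ps$. Hence
\[
\Ex|Y_1|^2\le\mathsf P\,\Delta t,\qquad\Ex\big[|Y|^2(1+|p_0|^2)\big]\le\mathsf P/\Delta t .
\]

Without $Y_1$, the expectations of $\hat F_k$ and $\hat\Gamma_k$ would be exactly the Fourier coefficients of $\nabla V$ and $\Gamma$. Each estimate therefore has mean square error at most
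\[
\mathsf P\Big(\Delta t+\frac1{N\Delta t}\Big)\le\mathsf PN^{-1/2}.
\]
Let $Z$ be the sum of the norms of all coefficient errors, so that $\Ex Z\le\mathsf PN^{-1/4}$. Before any replacement of $\Gamma'$, the inequalities of Proposition~\ref{prop:langevin} hold with $\gamma=1/\beta$ and $\eps=\mathsf PZ$. If $\eps<1$, no replacement occurs, and the proposition gives $\TV(\nu_t,\nu'_t)\le C\eps(1+\cH(\nu))$ for all $\nu$ and $t$. If $\eps\ge1$, this bound is trivial. Taking expectations completes the proof.
\end{proof}

\end{document}
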